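\documentclass[10pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\rW}{\mathrm{W}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\Gd}{\mathbb{G}_{\mathrm{div}}}
\newcommand{\Vd}{\mathbb{V}_{\mathrm{div}}}
\newcommand{\Hd}[1]{\mathbb{H}^{#1}_{\mathrm{div}}}
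\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\dn}{\partial_{\mathbf{n}}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Boundary control of the Cahn--Hilliard--Navier--Stokes equations]
{A short proof of the optimality conditions for boundary control of the
Cahn--Hilliard--Navier--Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the velocity boundary control problem of Bag, Biswas and Dharmatti for the
Cahn--Hilliard--Navier--Stokes system in a smooth bounded planar domain, with constant
viscosity, a regular potential of class $C^3$ and compatible initial data. We give a short
proof that an optimal control exists, that the control-to-state operator is Fr\'echet
differentiable, that the adjoint system is well posed, and that optimal controls satisfy a
variational inequality. The proof rests on one linear solution operator and one quadratic
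identity. The adjoint system and the inequality are obtained in a corrected form. In
particular, the inequality contains a terminal boundary term, which vanishes when the final
velocity misfit is solenoidal and tangent to the boundary.
\end{abstract}

\maketitle

\section{Introduction}

A mixture of two immiscible fluids can be steered by injecting, withdrawing or dragging fluid
along part of the wall of its container. If the mixture is modelled by the
Cahn--Hilliard--Navier--Stokes (CHNS) system, this is a Dirichlet boundary control problem.
Bag, Biswas and Dharmatti \cite{BBD} studied it in two dimensions and arrived at a first-order
necessary optimality condition. Our purpose is to give a much shorter route to that condition
and to the results leading up to it.

Let $\Omega\subset\mathbb{R}^2$ be a bounded domain with smooth boundary $\Gamma$ and outer
normal $\bn$. Fix a nonempty open set $\Gamma'\subset\Gamma$ and $T,\nu>0$, and write
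$Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$, $\Sigma'=\Gamma'\times(0,T)$. The velocity
$\bu$, the pressure $\pi$ and the concentration $\varphi$ obey
\begin{equation}\label{state}
\left\{
\begin{aligned}
&\bu_t-\nu\Delta\bu+(\bu\cdot\nabla)\bu+\nabla\pi=\mu\nabla\varphi,\qquad \dv\bu=0
 &&\text{in }Q,\\
&\varphi_t+\bu\cdot\nabla\varphi=\Delta\mu,\qquad \mu=-\Delta\varphi+F'(\varphi)
 &&\text{in }Q,\\
&\bu=M\bh,\qquad \dn\varphi=\dn\mu=0 &&\text{on }\Sigma,\\
&\bu(0)=\bu_0,\qquad\varphi(0)=\varphi_0 &&\text{in }\Omega.
\end{aligned}\right.
\end{equation}
Here $F$ is a regular potential such as $(s^2-1)^2$, the control $\bh$ lives on $\Sigma'$, and
$M$ is the localization operator \eqref{M}.

For the well-posedness of the uncontrolled system see \cite{Abels,Boyer,GMT}, and for
time-dependent boundary velocities see \cite{BBD2}. Boundary control of a single fluid is
treated in \cite{FGH}, and time-discrete CHNS control problems in \cite{GHK,HW}. Distributed
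control of related two-phase models is studied in \cite{FRS,Peralta} and, with pointwise
observations, in \cite{DG}. For the problem below we know of no treatment other than \cite{BBD}.

\medskip
\noindent\textbf{Problem description.} Given square integrable targets $y_Q=(\bu_Q,\varphi_Q)$
on $Q$ and $y_\Omega=(\bu_\Omega,\varphi_\Omega)$ on $\Omega$, the problem $(\mathbf{OCP})$ is
to minimize
\begin{equation}\label{cost}
\cJ(\bh)=\frac12\|y-y_Q\|^2_{\rL^2(Q)}+\frac12\|y(T)-y_\Omega\|^2_{\rL^2(\Omega)}
+\frac12\|\bh\|^2_{\rL^2(\Sigma')}
\end{equation}
over the bounded convex set $\cU_{ad}$ in \eqref{Uad}. Here $y=(\bu,\varphi)=\cS(\bh)$ is the
strong solution of \eqref{state}.

We work under Assumption \ref{ass}: $F$ is $C^3$, semiconvex and subject to growth conditions,
$\bu_0\in\rH^1$ is solenoidal, $\varphi_0\in\rH^2$ with $\dn\varphi_0=0$, and
$\cU_{ad}\ne\emptyset$. We prove the following counterparts of
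\cite[Theorems 3.2, 4.3, 5.3 and 5.7]{BBD}.
\begin{enumerate}
\item $(\mathbf{OCP})$ has a solution (Theorem \ref{thm:exist}).
\item $\cS$ is Fr\'echet differentiable, with a quadratic remainder (Theorem \ref{thm:diff}).
The hypothesis $F\in C^4$ used in \cite{BBD} is not needed.
\item The adjoint system \eqref{adj} is well posed (Theorem \ref{thm:adj}).
\item Every optimal control satisfies the variational inequality \eqref{VI}
(Theorem \ref{thm:main}). This is the main result.
\end{enumerate}
The adjoint system and the inequality printed in \cite{BBD} need corrections, concerning two
signs, a boundary condition, a factor $\nu$ and the terminal condition. It is the corrected
statements that we prove, with no additional hypothesis. Remark \ref{rem:compare} lists the
differences.

The proof in \cite{BBD} consists of four separate energy arguments: for the difference of two
states, the linearized system, the Taylor remainder and the adjoint system. In each of them the
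coupling terms are estimated one by one. We replace all four by the following observation. When
the inertial and capillary terms are written as divergences, every nonlinearity is either
$F'(\varphi)$ or a product of two factors taken from $\bu$ and $\nabla\varphi$. So on
$\rL^4\times\rW^{1,4}$ H\"older's inequality controls all of them at once, and they are of
lower order. The textbook theorem of J.-L.~Lions then solves both the linearized and the adjoint
system. If $K$ is the linear solution operator, the difference $\delta$ of two states and the
linearized solution $d$ are related by
\[
\delta=d+KR(\delta),
\]
where $R$ is quadratically small. Continuity in time turns this into $\delta=d+O(\|d\|^2)$,
with no a priori bound on the perturbed state. This single estimate gives uniqueness of the
state, differentiability, and existence of a minimizer. The optimality condition then follows
from Green's formula for the Stokes system.

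The tools are not new. The divergence form of the capillary force is standard (see
\cite{Abels,GMT}). Combining semigroup smoothing with a quadratic inequality goes back to Fujita
and Kato \cite{FK}. Deducing differentiability from an invertible linearization is usual in
control theory; see \cite{Tr} and, for the Navier--Stokes equations, \cite{CK}. The operator $M$
and the separate treatment of the gradient part of the velocity are due to Raymond
\cite{R06,R07}. Our contribution is the choice of spaces and the resulting reduction.

Section 2 constructs $K$ and proves the estimate above. Sections 3, 4 and 5 deduce existence,
differentiability and the optimality condition. The only other fact about the nonlinear system
that we use is that it has a strong solution, which \cite{BBD} quotes from \cite{BBD2}. The
current version of \cite{BBD2} assumes tangential boundary data, while the controls here may
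have a normal component. We therefore supply a proof of this input in Appendix \ref{app}.

\section{Preliminary}

\subsection{Functional Setup}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $\rL^2(\Omega)$,
whatever the number of components. We abbreviate $\rL^p(0,T;Z)$, $\rH^1(0,T;Z)$, $C([0,T];Z)$ to
$\rL^p(Z)$, $\rH^1(Z)$, $C(Z)$. Let $\Hd{s}$ be the space of solenoidal fields in
$\rH^s(\Omega)^2$, and put
\[
\Gd=\{\bv\in\Hd{0}:\bv\cdot\bn|_\Gamma=0\},\qquad
\Vd=\{\bv\in\Hd{1}:\bv|_\Gamma=0\},\qquad
\rH^2_N=\{\psi\in\rH^2:\dn\psi=0\}.
\]
The orthogonal projection onto $\Gd$ is $\mathbb{P}$, and its kernel is $\nabla\rH^1$. The Stokes
operator is $\bA=-\mathbb{P}\Delta$, with domain $D(\bA)=\Hd{2}\cap\Vd$. We write
$\rD\bv=\frac12(\nabla\bv+\nabla\bv^T)$.

Let $0\le m\le 1$ be a nonzero function in $C^2(\Gamma)$ with support in $\Gamma'$. Extending
functions on $\Gamma'$ by zero, define
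\begin{equation}\label{M}
M\bg=m\bg-\frac{\int_\Gamma m\,\bg\cdot\bn}{\int_\Gamma m}\;m\,\bn .
\end{equation}
Then $M$ is symmetric on $\rL^2(\Gamma)$, $M\bn=0$, and $\int_\Gamma M\bg\cdot\bn=0$. Moreover
$M$ is bounded from $\rH^s(\Gamma')$ to $\rH^s(\Gamma)$ for $0\le s\le2$. Let $\mathbb{V}^s$
consist of the fields in $\rH^s(\Gamma')^2$ with zero total flux. The control space is
\[
\cU=\mathcal{H}\cap\rL^\infty(\mathbb{V}^{3/2}),\qquad\text{where }\
\mathcal{H}=\rL^2(\mathbb{V}^{5/2})\cap\rH^1(\mathbb{V}^{1/2}).
\]
Put $\cU_c=\{\bh\in\cU:M\bh(0)=\bu_0|_\Gamma\}$ and $\cU_0=\{\eta\in\cU:M\eta(0)=0\}$. For a
fixed $L>0$ let
\begin{equation}\label{Uad}
\cU_{ad}=\big\{\bh\in\cU_c:\
\|\bh\|_{\rL^\infty(\mathbb{V}^{3/2})\cap\rL^2(\mathbb{V}^{5/2})}\le L,\
\|\bh_t\|_{\rL^2(\mathbb{V}^{1/2})}\le L\big\}.
\end{equation}

\begin{assumption}\label{ass}
The potential $F\in C^3(\mathbb{R})$ satisfies, for some $C,k\ge0$ and all $s\in\mathbb{R}$,
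\[
F''(s)\ge-C,\qquad |F'(s)|\le C(1+|F(s)|),\qquad |F'''(s)|\le C(1+|s|^k).
\]
Further, $\bu_0\in\Hd{1}$, $\varphi_0\in\rH^2_N$, $y_Q\in\rL^2(Q)^3$,
$y_\Omega\in\rL^2(\Omega)^3$, and $\cU_{ad}\neq\emptyset$.
\end{assumption}

The conditions on $F$ follow from \cite[Assumption 2.1]{BBD}, and outside the appendix only
$F\in C^3$ is used. If $\bu_0\in\Vd$, as in \cite[Theorem 5.7]{BBD}, then $0\in\cU_{ad}$. A
\emph{strong solution} of \eqref{state} is one with
\[
\bu\in\rL^2(\Hd{2})\cap\rH^1(\rL^2)\subset C(\rH^1),\qquad
\varphi\in\rL^2(\rH^4)\cap\rH^1(\rL^2)\subset C(\rH^2).
\]
The conditions $M\bh(0)=\bu_0|_\Gamma$ and $\dn\varphi_0=0$ are necessary for such a solution to
exist, which is why we have built them in.

\begin{theorem}\label{thm:state}
Under Assumption \ref{ass}, system \eqref{state} has a strong solution for each $\bh\in\cU_c$.
\end{theorem}

See Appendix \ref{app} for the proof. We shall use two classical linear results.

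\begin{theorem}[J.-L.~Lions; see {\cite[Chapter 3]{LM}}]\label{thm:lions}
Let $V\subset H\subset V'$ be a Gelfand triple of separable Hilbert spaces, and let
$W=\rL^2(V)\cap\rH^1(V')\subset C(H)$. Let $c(t;\cdot,\cdot)$ be bilinear forms on $V$,
measurable in $t$ and uniformly bounded, with $c(t;z,z)\ge\alpha\|z\|_V^2-C\|z\|_H^2$ for some
$\alpha>0$. For $f\in\rL^2(V')$ and $z_0\in H$ there is a unique $z\in W$ with $z(0)=z_0$ and
\[
\langle z_t,\theta\rangle+c(t;z,\theta)=\langle f,\theta\rangle
\qquad\text{for all }\theta\in V\text{ and a.e. }t.
\]
It depends boundedly on $(f,z_0)$. For $z,\theta\in W$ one has
$\frac{d}{dt}(z,\theta)_H=\langle z_t,\theta\rangle+\langle\theta_t,z\rangle$.
\end{theorem}

The second result concerns the square $B$ of the Neumann Laplacian, and follows by expansion in
eigenfunctions. Weak solutions of $\psi_t+B\psi=f$ are given by Duhamel's formula, and
\begin{gather}
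\|e^{-tB}f\|_{\rH^j}\le Ct^{-j/4}\|f\|\qquad(0\le j\le4,\ 0<t\le T),\label{smooth}\\
f\in\rL^2((\rH^1)'),\ \psi(0)\in\rH^1\quad\Longrightarrow\quad
\psi\in C(\rH^1)\cap\rL^2(\rH^3)\cap\rH^1((\rH^1)').\label{H3}
\end{gather}
By the Gagliardo--Nirenberg inequality
$\|f\|_{\rW^{1,4}}\le C\|f\|^{1/4}\|f\|_{\rH^2}^{3/4}$, estimate \eqref{smooth} implies
\begin{equation}\label{kernels}
\|e^{-tB}f\|_{\rW^{1,4}}\le Ct^{-3/8}\|f\|,\qquad
\|\Delta e^{-tB}f\|_{\rW^{1,4}}\le Ct^{-7/8}\|f\|.
\end{equation}

\subsection{Linear and Nonlinear Operators}
From now on
\[
H=\Gd\times\rL^2,\qquad V=\Vd\times\rH^2_N,\qquad E=(\rL^4)^2\times\rW^{1,4},\qquad
W=\rL^2(V)\cap\rH^1(V').
\]
For $y=(\bu,\varphi)$ and $\theta=(\bp,\zeta)$ define
\begin{gather*}
a(y,\theta)=\nu(\nabla\bu,\nabla\bp)+(\Delta\varphi,\Delta\zeta),\qquad
\Lambda\theta=(\nabla\bp,\ \zeta,\ \Delta\zeta),\\
N(y)=\big(\bu\otimes\bu+\nabla\varphi\otimes\nabla\varphi,\ -\bu\cdot\nabla\varphi,\
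F'(\varphi)\big).
\end{gather*}
Since $\mu\nabla\varphi=\nabla\big(\frac12|\nabla\varphi|^2+F(\varphi)\big)
-\dv(\nabla\varphi\otimes\nabla\varphi)$, every strong solution satisfies
\begin{equation}\label{weak}
(y_t,\theta)+a(y,\theta)=(N(y),\Lambda\theta)\qquad\text{for all }\theta\in V .
\end{equation}

Fix a strong solution $y$. Constants may depend on it. For $z=(\bw,\psi)$ we have
$N(y+z)=N(y)+N'z+R(z)$, where
\begin{align*}
N'z&=\big(\bu\otimes\bw+\bw\otimes\bu+\nabla\varphi\otimes\nabla\psi
+\nabla\psi\otimes\nabla\varphi,\ -\bu\cdot\nabla\psi-\bw\cdot\nabla\varphi,\
F''(\varphi)\psi\big),\\
R(z)&=\big(\bw\otimes\bw+\nabla\psi\otimes\nabla\psi,\ -\bw\cdot\nabla\psi,\
F'(\varphi+\psi)-F'(\varphi)-F''(\varphi)\psi\big).
\end{align*}
For $0<\tau\le T$ and $Q_\tau=\Omega\times(0,\tau)$ introduce the spaces
\[
X_\tau=\rL^4(Q_\tau)^2\times C([0,\tau];\rW^{1,4}),\qquad
Y_\tau=\rL^2(Q_\tau)^{2\times2}\times\rL^2(Q_\tau)\times\rL^\infty(0,\tau;\rL^2),
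\]
and put $X=X_T$, $Y=Y_T$. Recall that $y\in C(E)$ and $\rW^{1,4}\subset\rL^\infty$. H\"older's
inequality $\|fg\|\le\|f\|_{\rL^4}\|g\|_{\rL^4}$ and Taylor's formula for $F'$ give, uniformly
in $t$ and $\tau$,
\begin{gather}
\|N'z\|\le C\|z\|_E,\qquad \|N'z\|_{Y_\tau}\le C\|z\|_{X_\tau},\label{Nprime}\\
\|R(z)\|_{Y_\tau}\le C\|z\|_{X_\tau}^2\qquad\text{if }\|z\|_{X_\tau}\le1.\label{R}
\end{gather}

The embedding $V\subset E$ is compact, so $\|z\|_E\le\varepsilon\|z\|_V+C_\varepsilon\|z\|$ for
each $\varepsilon>0$. Also $a(z,z)+\|z\|^2$ is equivalent to $\|z\|_V^2$. By \eqref{Nprime},
therefore, the form
\begin{equation}\label{c}
c(t;z,\theta)=a(z,\theta)-(N'z,\Lambda\theta)
\end{equation}
satisfies the hypotheses of Theorem \ref{thm:lions}, and hence so does its transpose. For
$g\in Y$ let $Kg$ be the unique $z\in W$ with
\begin{equation}\label{K}
\langle z_t,\theta\rangle+c(t;z,\theta)=(g,\Lambda\theta)\quad\text{for all }\theta\in V,
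\qquad z(0)=0.
\end{equation}

\begin{lemma}\label{lem:K}
We have $\|Kg\|_W\le C\|g\|_Y$ and $\|Kg\|_{X_\tau}\le C\|g\|_{Y_\tau}$, with $C$ independent of
$\tau$.
\end{lemma}

\begin{proof}
Let $z=(\bw,\psi)=Kg$. The bound in $W$ is Theorem \ref{thm:lions}. It controls $\bw$ in
$\rL^4(Q)$, by Ladyzhenskaya's inequality $\|\bw\|_{\rL^4}^2\le C\|\bw\|\|\nabla\bw\|$. It also
shows that $(f_1,f_2,f_3)=N'z+g$ satisfies
$\|f_2\|_{\rL^2(Q)}+\|f_3\|_{\rL^\infty(\rL^2)}\le C\|g\|_Y$. The equation for $\psi$ gives
\[
\psi(t)=\int_0^t\big(e^{-(t-s)B}f_2(s)+\Delta e^{-(t-s)B}f_3(s)\big)\,ds .
\]
In \eqref{kernels} the first kernel is square integrable in time and the second is integrable.
Hence $\psi\in C(\rW^{1,4})$ with norm at most $C\|g\|_Y$, which settles the case $\tau=T$. By
uniqueness on $(0,\tau)$, the restriction of $Kg$ to that interval is unchanged if $g$ is set to
zero for $t>\tau$. This gives the general case.
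\end{proof}

\subsection{Well-Posedness of Stokes Equations}
For $\bh\in\mathcal{H}$ let $\bh_e(t)$ solve the stationary homogeneous Stokes equations with
boundary value $M\bh(t)$. The map $\bh\mapsto\bh_e$ is bounded from $\mathcal{H}$ into
$\rL^2(\Hd{2})\cap\rH^1(\Hd{1})$; see \cite[Chapter I, \S2]{Temam}. Let $\eta\in\mathcal{H}$
with $M\eta(0)=0$. The problem $\bv_t+\nu\bA\bv=-\mathbb{P}\partial_t\eta_e$, $\bv(0)=0$, has a
solution in $\rL^2(D(\bA))\cap\rH^1(\Gd)$ that depends boundedly on $\eta$; see
\cite[Chapter III, \S1]{Temam}. The field $\ell\eta=\eta_e+\bv$ satisfies
\begin{equation}\label{lift}
(\partial_t\ell\eta,\bp)+\nu(\nabla\ell\eta,\nabla\bp)=0\quad(\bp\in\Vd),\qquad
\ell\eta|_\Sigma=M\eta,\qquad\ell\eta(0)=0 .
\end{equation}
The linear map $\ell$ is bounded, for the norm of $\mathcal{H}$, into
$\rL^2(\Hd{2})\cap\rH^1(\rL^2)\subset\rH^1(Q)$. Since $Q$ is three-dimensional, $\rH^1(Q)$ embeds
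compactly in $\rL^4(Q)$.

\subsection{Continuous dependence of strong solutions}
For $\eta\in\cU_0$ put
\begin{equation}\label{d}
e=(\ell\eta,0),\qquad d=e+KN'e .
\end{equation}
By \eqref{Nprime} and Lemma \ref{lem:K},
\begin{equation}\label{dbound}
\|d-e\|_W+\|d\|_X\le C\|\ell\eta\|_{\rL^4(Q)} .
\end{equation}

\begin{proposition}\label{prop:key}
Let $y$ be a strong solution with control $\bh\in\cU_c$. There are $\varepsilon,C>0$ with the
following property. If $\eta\in\cU_0$, $\|\ell\eta\|_{\rL^4(Q)}\le\varepsilon$, and $y+\delta$ is
a strong solution with control $\bh+\eta$, then
\begin{equation}\label{key}
\|\delta-d\|_W+\|\delta-d\|_X\le C\|\ell\eta\|_{\rL^4(Q)}^2 .
\end{equation}
\end{proposition}

\begin{proof}
The function $\delta-e$ lies in $W$ and vanishes at $t=0$. Subtract the two copies of
\eqref{weak} and use \eqref{lift}. We find that $\delta-e$ solves \eqref{K} with
$g=N'e+R(\delta)$. In other words,
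\begin{equation}\label{identity}
\delta=d+KR(\delta).
\end{equation}
The function $\beta(\tau)=\|\delta\|_{X_\tau}$ is continuous and tends to $0$ as $\tau\to0$. By
\eqref{R} and Lemma \ref{lem:K} there is $\kappa\ge1$, independent of $\eta$ and $\tau$, such that
\[
\beta(\tau)\le\|d\|_X+\kappa\beta(\tau)^2\qquad\text{whenever }\beta(\tau)\le1 .
\]
Using \eqref{dbound}, choose $\varepsilon$ so that $\|d\|_X<1/(4\kappa)$. Then $\beta$ cannot take
the value $1/(2\kappa)$, so it stays below that value. Hence $\|\delta\|_X\le2\|d\|_X$. Now
\eqref{key} follows from \eqref{identity}, Lemma \ref{lem:K}, \eqref{R} and \eqref{dbound}.
\end{proof}

The case $\eta=0$ shows that strong solutions are unique. Thus $\cS$ and $\cJ$ are well defined on
$\cU_c$.

\section{Optimal Control}

\begin{theorem}[Existence of an optimal control]\label{thm:exist}
Under Assumption \ref{ass}, $\cJ$ attains its minimum on $\cU_{ad}$.
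\end{theorem}

\begin{proof}
The set $\cU_{ad}$ is bounded, convex and closed in the Hilbert space $\mathcal{H}$. So some
minimizing sequence $\bh_n$ converges weakly in $\mathcal{H}$ to a control $\bh^*\in\cU_{ad}$.
Then $e_n=(\ell(\bh_n-\bh^*),0)$ tends to zero weakly in $\rH^1(Q)$, and hence strongly in
$\rL^4(Q)$. By \eqref{dbound} and Proposition \ref{prop:key}, applied at $y=\cS(\bh^*)$,
\[
\cS(\bh_n)-\cS(\bh^*)-e_n\to0\qquad\text{in }W\subset C(H).
\]
Thus $\cS(\bh_n)\rightharpoonup\cS(\bh^*)$ in $\rL^2(Q)$ and
$\cS(\bh_n)(T)\rightharpoonup\cS(\bh^*)(T)$ in $\rL^2(\Omega)$. Norms are weakly lower
semicontinuous, so $\cJ(\bh^*)\le\liminf\cJ(\bh_n)$.
\end{proof}

\section{Linearized system}

Let $\bh\in\cU_c$, $y=(\bu,\varphi)=\cS(\bh)$ and $\eta\in\cU_0$. The linearization of
\eqref{state} is
\begin{equation}\label{lin}
\left\{
\begin{aligned}
&\bw_t-\nu\Delta\bw+(\bu\cdot\nabla)\bw+(\bw\cdot\nabla)\bu+\nabla\bar\pi
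 =\mu\nabla\psi+\mu_\psi\nabla\varphi,\qquad\dv\bw=0&&\text{in }Q,\\
&\psi_t+\bu\cdot\nabla\psi+\bw\cdot\nabla\varphi=\Delta\mu_\psi,\qquad
 \mu_\psi=-\Delta\psi+F''(\varphi)\psi&&\text{in }Q,\\
&\bw=M\eta,\qquad\dn\psi=\dn\mu_\psi=0&&\text{on }\Sigma,\\
&\bw(0)=0,\qquad\psi(0)=0&&\text{in }\Omega.
\end{aligned}\right.
\end{equation}
As in \eqref{weak}, a \emph{weak solution} is a pair $d=(\bw,\psi)\in(\ell\eta,0)+W$ with
$d(0)=0$ and $\langle d_t,\theta\rangle+a(d,\theta)=(N'd,\Lambda\theta)$ for all $\theta\in V$.
Let
\[
\mathcal{W}=\big[C(\Hd{0})\cap\rL^2(\Hd{1})\big]\times\big[C(\rH^1)\cap\rL^2(\rH^2)\big].
\]

\begin{theorem}\label{thm:diff}
Let Assumption \ref{ass} hold. System \eqref{lin} has a unique weak solution $d=(\bw,\psi)$. It
satisfies $\|d\|_{\mathcal{W}}\le C\|\eta\|_\cU$ and $\psi\in\rL^2(\rH^3)\cap\rH^1((\rH^1)')$. For
all sufficiently small $\eta\in\cU_0$,
\[
\|\cS(\bh+\eta)-\cS(\bh)-d\|_{\mathcal{W}}\le C\|\eta\|_\cU^2 .
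\]
In particular, $\cS:\cU_c\to\mathcal{W}$ is Fr\'echet differentiable and $\cS'(\bh)\eta=d$.
\end{theorem}

\begin{proof}
By \eqref{lift}, the weak formulation says precisely that $d-e=KN'e$. So the unique weak solution
is \eqref{d}. Since $W\cap X\subset\mathcal{W}$ continuously, the two estimates follow from
\eqref{dbound}, \eqref{key} and the boundedness of $\ell$. The extra regularity of $\psi$ follows
from \eqref{H3}, because $F''(\varphi)\psi\in\rL^2(\rH^1)$ and
$\bu\cdot\nabla\psi+\bw\cdot\nabla\varphi\in\rL^2(Q)$.
\end{proof}

\section{The First Order Necessary Optimality Condition}

By Theorem \ref{thm:diff} and the chain rule,
\begin{equation}\label{Jprime}
\cJ'(\bh)\eta=\int_0^T(y-y_Q,d)\,dt+(y(T)-y_\Omega,d(T))+\int_{\Sigma'}\bh\cdot\eta .
\end{equation}
Since $\cU_{ad}$ is convex, an optimal control $\bh^*$ satisfies $\cJ'(\bh^*)(\bh-\bh^*)\ge0$ for
all $\bh\in\cU_{ad}$. It remains to eliminate $d$.

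\subsection{First Order Necessary Optimality Condition Via Adjoint System}
For $y=(\bu,\varphi)=\cS(\bh)$, the adjoint system is
\begin{equation}\label{adj}
\left\{
\begin{aligned}
&-\bp_t-\nu\Delta\bp-2(\rD\bp)\bu+\zeta\nabla\varphi-\nabla\hat P=\bu-\bu_Q,\qquad\dv\bp=0
 &&\text{in }Q,\\
&-\zeta_t+\Delta^2\zeta-\bu\cdot\nabla\zeta+\dv\big(2(\rD\bp)\nabla\varphi\big)
 -F''(\varphi)\Delta\zeta=\varphi-\varphi_Q&&\text{in }Q,\\
&\bp=0,\qquad\dn\zeta=0,\qquad
 \dn\Delta\zeta=\big(\zeta\bu-2(\rD\bp)\nabla\varphi\big)\cdot\bn&&\text{on }\Sigma,\\
&\bp(T)=\mathbb{P}(\bu(T)-\bu_\Omega),\qquad\zeta(T)=\varphi(T)-\varphi_\Omega
 &&\text{in }\Omega.
\end{aligned}\right.
\end{equation}
For $z=(\bw,\psi)$ and $\theta=(\bp,\zeta)$, regrouping the terms of $N'z$ gives
\begin{equation}\label{transpose}
(N'z,\Lambda\theta)=\big(2(\rD\bp)\bu-\zeta\nabla\varphi,\bw\big)
+\big(2(\rD\bp)\nabla\varphi-\zeta\bu,\nabla\psi\big)+\big(F''(\varphi)\Delta\zeta,\psi\big).
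\end{equation}
Accordingly, a \emph{weak solution} of \eqref{adj} is a pair $\theta\in W$ that has the stated
terminal value and satisfies
\begin{equation}\label{adjweak}
-\langle\theta_t,z\rangle+c(t;z,\theta)=(y-y_Q,z)\qquad\text{for all }z\in V .
\end{equation}
The condition on $\dn\Delta\zeta$ is the natural boundary condition of \eqref{adjweak}.

\begin{theorem}\label{thm:adj}
Let Assumption \ref{ass} hold and $\bh\in\cU_c$. Then \eqref{adj} has a unique weak solution
$(\bp,\zeta)\in W$, and it has the following properties.
\begin{enumerate}
\item[(i)] For each $\tau<T$ we have $\bp\in\rL^2(0,\tau;\rH^2)\cap\rH^1(0,\tau;\rL^2)$. The first
equation of \eqref{adj} holds a.e., with a pressure $\hat P\in\rL^2(0,\tau;\rH^1)$. If
$\bp(T)\in\Vd$, one may take $\tau=T$.
\item[(ii)] If $\varphi_\Omega\in\rH^1$, then
$\zeta\in C(\rH^1)\cap\rL^2(\rH^3)\cap\rH^1((\rH^1)')$.
\end{enumerate}
\end{theorem}

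\begin{proof}
Existence and uniqueness follow from Theorem \ref{thm:lions} for the transpose of \eqref{c}, with
time reversed.

(i) The field $\bp$ is a weak solution of
\begin{equation}\label{oseen}
-\bv_t+\nu\bA\bv-\mathbb{P}\big(2(\rD\bv)\bu\big)=\mathbb{P}\ff_0,
\end{equation}
with $\ff_0=\bu-\bu_Q-\zeta\nabla\varphi\in\rL^2(Q)$. Weak solutions of \eqref{oseen} with a given
terminal value are unique, by Theorem \ref{thm:lions} for the restriction of $c$ to
$\Vd\times\{0\}$. Moreover,
\[
\|(\rD\bv)\bu\|\le C\|\nabla\bv\|_{\rL^4}\le\varepsilon\|\bA\bv\|+C_\varepsilon\|\nabla\bv\|.
\]
So the same theorem applies to the form $(\nu\bA\bv-2(\rD\bv)\bu,\bA\tilde\bv)$ on the triple
$D(\bA)\subset\Vd\subset\Gd$. Thus a right-hand side in $\rL^2(Q)$ and a terminal value in $\Vd$
give $\bv\in\rL^2(D(\bA))\cap\rH^1(\Gd)$. If $\bp(T)\in\Vd$, apply this to $\bp$. In general apply
it to $\omega\bp$, where $\omega=(T-t)^{3/4}$. This field vanishes at $T$ and solves \eqref{oseen}
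with $\omega\ff_0-\omega'\bp\in\rL^2(Q)$ in place of $\ff_0$. The Helmholtz decomposition then
provides $\hat P$.

(ii) By \eqref{transpose} and \eqref{H3}, it suffices to show that
$(\rD\bp)\nabla\varphi\in\rL^2(Q)$. On $(0,T/2)$ this follows from (i). Next,
\[
\varphi_t+B\varphi=F''(\varphi)\Delta\varphi+F'''(\varphi)|\nabla\varphi|^2-\bu\cdot\nabla\varphi
\in\rL^\infty(\rL^2).
\]
Hence Duhamel's formula and \eqref{smooth} bound $\varphi$ in $\rH^3\subset\rW^{1,\infty}$ on
$(T/2,T)$. Since $\bp\in\rL^2(\rH^1)$, the claim holds there too.
\end{proof}

Define $q\in\rH^1(\Omega)$ by the Helmholtz decomposition
\begin{equation}\label{q}
\bu(T)-\bu_\Omega=\bp(T)+\nabla q .
\end{equation}
Because $M\bn=0$, the additive constants in $q$ and $\hat P$ play no role below. The integral over
$\Sigma$ is understood as $\lim_{\tau\uparrow T}\int_0^\tau\!\int_\Gamma$. Remark \ref{rem:abs}
shows that the time integral in fact converges absolutely.

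\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold and let $\bh^*\in\cU_{ad}$ be optimal. Let $\bp,\hat P,q$ be given by
\eqref{adj} and \eqref{q} at the state $(\bu^*,\varphi^*)=\cS(\bh^*)$. Then, for every
$\bh\in\cU_{ad}$,
\begin{equation}\label{VI}
\int_{\Sigma'}\bh^*\cdot(\bh-\bh^*)
-\int_\Sigma M\big(\hat P\bn+\nu\dn\bp\big)\cdot(\bh-\bh^*)
+\int_\Gamma M(q\bn)\cdot(\bh-\bh^*)(T)\ \ge\ 0 .
\end{equation}
The last term vanishes if $\bu^*(T)-\bu_\Omega\in\Gd$.
\end{theorem}

\begin{proof}
Write $y=(\bu,\varphi)=\cS(\bh^*)$ and $\eta=\bh-\bh^*$. We show that the left-hand side of
\eqref{VI} equals $\cJ'(\bh^*)\eta$. Let $d=e+z$ as in \eqref{d}, so that $z=KN'e$. Test \eqref{K}
with $\theta=(\bp,\zeta)$, test \eqref{adjweak} with $z$, subtract and integrate in time. Since
$z(0)=0$ and $z(T)\in H$, we get
\[
\int_0^T(y-y_Q,z)\,dt+(y(T)-y_\Omega,z(T))=\int_0^T(N'e,\Lambda\theta)\,dt .
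\]
Put $\ff=\bu-\bu_Q+2(\rD\bp)\bu-\zeta\nabla\varphi\in\rL^2(\rL^{4/3})$. By \eqref{transpose} and
\eqref{q}, formula \eqref{Jprime} becomes
\begin{equation}\label{J2}
\cJ'(\bh^*)\eta=\int_{\Sigma'}\bh^*\cdot\eta+\int_0^T(\ff,\ell\eta)\,dt+(\bp(T),\ell\eta(T))
+\int_\Gamma q\,\bn\cdot M\eta(T).
\end{equation}
The first adjoint equation reads $\ff=-\bp_t-\nu\Delta\bp-\nabla\hat P$. By Theorem
\ref{thm:adj}(i), Green's formula and \eqref{lift}, for a.e.\ $t<T$,
\begin{align*}
(\ff,\ell\eta)&=-(\bp_t,\ell\eta)+\nu(\nabla\bp,\nabla\ell\eta)
-\int_\Gamma(\hat P\bn+\nu\dn\bp)\cdot M\eta\\
&=-\frac{d}{dt}(\bp,\ell\eta)-\int_\Gamma(\hat P\bn+\nu\dn\bp)\cdot M\eta .
\end{align*}
Integrate over $(0,\tau)$ and let $\tau\uparrow T$. Since $\bp,\ell\eta\in C(\rL^2)$ and
$\ell\eta(0)=0$, the two middle terms of \eqref{J2} add up to
$-\int_\Sigma(\hat P\bn+\nu\dn\bp)\cdot M\eta$. The symmetry of $M$ now gives \eqref{VI}. Finally,
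if $\bu^*(T)-\bu_\Omega\in\Gd$, then $q$ is constant and $M(q\bn)=0$.
\end{proof}

\begin{remark}\label{rem:abs}
The viscous part and the pressure part of the integral over $\Sigma$ each converge absolutely in
time. Indeed, with $\omega$ as above, the trace inequality gives
\[
\|\dn\bp\|_{\rL^2(\Gamma)}\le C(T-t)^{-3/8}\|\bp\|_{\rH^1}^{1/2}\|\omega\bp\|_{\rH^2}^{1/2}
\in\rL^1(0,T).
\]
Let $\chi(t)$ be harmonic with mean zero and $\dn\chi=M\eta\cdot\bn$, so that
$\chi\in\rL^\infty(\rH^2)$. Since $(\bp_t,\nabla\chi)=0$,
\[
\int_\Gamma\hat P\,\bn\cdot M\eta=(\nabla\hat P,\nabla\chi)
=\nu(\nabla\bp,\nabla^2\chi)-\nu\int_\Gamma\dn\bp\cdot\nabla\chi-(\ff,\nabla\chi)\in\rL^1(0,T).
\]
\end{remark}

\begin{remark}\label{rem:compare}
To compare \eqref{adj} with \cite[Section 5.1]{BBD}, use the identities
\[
2(\rD\bp)\bu=(\bu\cdot\nabla)\bp-\sum_jp_j\nabla u_j+\nabla(\bu\cdot\bp),\qquad
\dv\big(2(\rD\bp)\nabla\varphi\big)=\Delta(\bp\cdot\nabla\varphi)-\bp\cdot\nabla\Delta\varphi .
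\]
The term $\nabla(\bu\cdot\bp)$ can be absorbed into the pressure without changing the trace of the
latter. The formulas printed in \cite{BBD} then differ from ours in four points.
\begin{enumerate}
\item[(a)] The two convective terms in the equation for $\bp$ have the opposite sign.
\item[(b)] The last boundary condition is given as $\dn\Delta\zeta=0$.
\item[(c)] The factor $\nu$ in front of $\dn\bp$ is absent.
\item[(d)] The terminal condition is $\bp(T)=\bu^*(T)-\bu_\Omega$, and there is no term in $q$.
\end{enumerate}
In (a)--(c) our form is forced by \eqref{transpose} and Green's formula. As for (d), the solution
class for $\bp$ in \cite[Theorem 5.3]{BBD} is contained in $C(\Gd)$. So that terminal condition can
be met only if $\bu^*(T)-\bu_\Omega\in\Gd$. In that case \eqref{VI} is the inequality of
\cite[Theorem 5.7]{BBD}, with (a)--(c) corrected.

In general the term in $q$ cannot be dropped from the formula for $\cJ'$. Take zero initial data,
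$y_Q=0$, $\varphi_\Omega=0$ and $\bu_\Omega=-\nabla q$, where $q$ is linear and not constant on
$\{m>0\}$. At $\bh=0$ both the state and the adjoint state vanish. Yet
$\cJ'(0)\eta=\int_\Gamma M(q\bn)\cdot\eta(T)$, which is not identically zero.
\end{remark}

\begin{corollary}
In Theorem \ref{thm:main}, suppose that $\bu^*(T)-\bu_\Omega\in\Vd$. Then $\bh^*$ is the
$\rL^2(\Sigma')$-projection of $M(\hat P\bn+\nu\dn\bp)$ onto $\cU_{ad}$.
\end{corollary}

\begin{proof}
This function lies in $\rL^2(\Sigma')$ by Theorem \ref{thm:adj}(i). The term in $q$ vanishes, so
\eqref{VI} is the variational characterization of the projection.
\end{proof}

\appendix
\section{Existence of the state}\label{app}

\begin{proof}[Proof of Theorem \ref{thm:state}]
We use the usual Galerkin scheme. The one additional point is that an $\rL^2$ estimate for $\varphi$
precedes the energy estimate, to compensate for the loss of mass conservation.

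Write $\bu=\bh_e+\bv$, so that $\bv(0)\in\Vd$. Note that $\bh_e\in C(\rH^1)\cap\rL^2(\rL^\infty)$
and $\nabla\bh_e\in\rL^4(Q)$. Seek $\bv$ and $\varphi$ in the spans of the first $n$ eigenfunctions
of $\bA$ and of the Neumann Laplacian. With $\mathbb{P}_n$ and $\Pi_n$ the corresponding orthogonal
projections, solve
\[
\bv_t+\nu\bA\bv=\mathbb{P}_n\big(\mu\nabla\varphi-(\bu\cdot\nabla)\bu-\partial_t\bh_e\big),\qquad
\varphi_t+\Pi_n(\bu\cdot\nabla\varphi)=\Delta\mu,\qquad\mu=-\Delta\varphi+\Pi_nF'(\varphi),
\]
with projected initial data. The bounds below are independent of $n$. In particular, the
approximate solutions exist on $[0,T]$.

\emph{Step 1.} Test the second equation with $\varphi$. Using $(\bv\cdot\nabla\varphi,\varphi)=0$,
$F''\ge-C$ and $\|\nabla\varphi\|^2\le\|\varphi\|\|\Delta\varphi\|$, we obtain
\[
\frac{d}{dt}\|\varphi\|^2+\|\Delta\varphi\|^2\le C(1+\|\bh_e\|_{\rL^\infty}^2)\|\varphi\|^2 .
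\]
So $\varphi$ is bounded in $\rL^\infty(\rL^2)\cap\rL^2(\rH^2)$.

\emph{Step 2.} Since $F(s)\ge-C(1+s^2)$, Step 1 lets us choose a constant $C_0$ such that
\[
\mathcal{E}:=C_0+\tfrac12\|\bv\|^2+\tfrac12\|\nabla\varphi\|^2+\int_\Omega F(\varphi)
\ \ge\ 1+\tfrac12\|\bv\|^2+\tfrac12\|\nabla\varphi\|^2+\int_\Omega|F(\varphi)| .
\]
As $\int_\Omega\mu=\int_\Omega F'(\varphi)$ and $|F'|\le C(1+|F|)$, we have
$\|\mu\|\le C(\|\nabla\mu\|+\mathcal{E})$. Testing the two equations with $\bv$ and $\mu$ gives
\begin{align*}
\mathcal{E}'+\nu\|\nabla\bv\|^2+\|\nabla\mu\|^2
&=-(\bh_e\cdot\nabla\varphi,\mu)-\big((\bu\cdot\nabla)\bh_e+\partial_t\bh_e,\bv\big)\\
&\le C\|\bh_e\|_{\rL^\infty}\|\nabla\varphi\|\big(\|\nabla\mu\|+\mathcal{E}\big)
+C\big(1+\|\bv\|_{\rL^4}^2\big)+\|\partial_t\bh_e\|\|\bv\|\\
&\le\tfrac\nu2\|\nabla\bv\|^2+\tfrac12\|\nabla\mu\|^2
+C\big(1+\|\bh_e\|_{\rL^\infty}^2+\|\partial_t\bh_e\|^2+\|\nabla\varphi\|^2\big)\mathcal{E}.
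\end{align*}
By Step 1 the coefficient of $\mathcal{E}$ is bounded in $\rL^1(0,T)$. Gronwall's lemma bounds $\bv$
in $\rL^\infty(\rL^2)\cap\rL^2(\rH^1)$, $\varphi$ in $\rL^\infty(\rH^1)$ and $\mu$ in
$\rL^2(\rH^1)$. Hence $\bu$ and $\nabla\varphi$ are bounded in $\rL^4(Q)$.

\emph{Step 3.} By polynomial growth, $F''(\varphi)$ and $F'''(\varphi)$ are bounded in
$\rL^\infty(\rL^4)$. Agmon's inequality gives
$\|\nabla\varphi\|_{\rL^\infty}^2\le C\|\nabla\varphi\|\|\varphi\|_{\rH^3}$. Therefore
\[
\|\Delta F'(\varphi)\|\le C\|\varphi\|_{\rH^3}\le\varepsilon\|\Delta^2\varphi\|+C_\varepsilon .
\]
Also $\bu\cdot\nabla\varphi$ is bounded in $\rL^2(Q)$. Testing the second equation with
$\Delta^2\varphi$ thus bounds $\varphi$ in $\rL^\infty(\rH^2)\cap\rL^2(\rH^4)$, and then $\mu$ in
$\rL^2(\rH^2_N)$.

\emph{Step 4.} Now $\mu\nabla\varphi$ is bounded in $\rL^2(Q)$, and
\[
\|(\bu\cdot\nabla)\bu\|^2\le\varepsilon\|\bA\bv\|^2
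+C_\varepsilon\|\bu\|_{\rL^4}^4\|\nabla\bv\|^2+C\|\bu\|_{\rL^4}^2\|\nabla\bh_e\|_{\rL^4}^2 .
\]
Testing the first equation with $\bA\bv$ and applying Gronwall's lemma bounds $\bv$ in
$\rL^\infty(\Vd)\cap\rL^2(D(\bA))$.

The equations now bound $\bv_t$ and $\varphi_t$ in $\rL^2(Q)$. By the Aubin--Lions--Simon lemma, a
subsequence of $(\bv,\varphi)$ converges strongly in $X$. Together with weak convergence in the
spaces above, this allows us to pass to the limit in every term. The limit is a strong solution,
and the pressure is recovered from the Helmholtz decomposition.
\end{proof}

\end{document}
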